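# Half the Gains: The Exact Cost of Strategic Confidence in Human-AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that is paid whenever it is used has a reason to distort its confidence. Arghal, Sarkar and Saeedi Bidokhti (2026) model this as the Confidence Game and show that honest reporting fails over two periods. We determine how much a user can recover over a long horizon when she knows nothing about the agent's ability, cannot adjust its fee, and sees outcomes only on tasks she delegates. The answer is exactly one half. We give a delegation policy that (i) earns half of the first-best gains on every task sequence, up to an error that vanishes polynomially in the horizon, (ii) does so against every agent that earns at least what honesty would pay, and (iii) makes the reports of all such agents nearly truthful. No policy guarantees a larger share. We also find the exact trade-off between the shares obtainable from honest and from strategic agents. In particular, a policy that is efficient with honest agents gains nothing from a strategic agent's reports. These results follow from a characterization of what delegation policies can achieve: a schedule of delegation rates can be implemented if and only if it never gives less work to a better-informed agent.

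## 1 Introduction

Confidence scores increasingly decide which tasks are handed to AI agents. When an agent's revenue depends on that decision, its scores become strategic. Arghal et al. (2026) formalize the problem as the Confidence Game. They characterize its two-period equilibria and find that the reporting rule of an LLM agent destroys 68% of the gains from delegation. Their analysis leaves open what a user can do about this over many tasks.

The natural remedy is to check reports against outcomes. To see why it fails, consider a team that profits from delegating a ticket when the chance of success exceeds 0.6. Its coding agent is sure to solve 30% of tickets and sure to fail on the rest, and it knows which are which. The agent can add hopeless tickets to the easy ones and report a confidence just above 0.6 on almost half of all tickets. These reports are perfectly calibrated, and acting on them gains the team almost nothing. The team cannot treat the pattern as misconduct either, because an honest agent with less self-knowledge would produce exactly the same record.

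A user who wants anything from the honest agent must therefore concede something to the strategic one. We find how much she must concede, and how to do it without knowing which agent she faces. Our policy estimates the largest share of tasks on which the agent could break even for the user. It gives the agent half of that share, filled with the tasks on which it is most confident. In the example the agent receives 25% of the tickets and has no reason to spend them on hopeless ones.

**Contributions and Outline.** We prove the following.

1. **A Tight Guarantee for Strategic Confidence.** One policy earns half of the first-best gains, up to $O((\log T/T)^{1/13})$ at horizon $T$, on every task sequence. It needs no prior, no transfers and no stationarity, and it makes reports nearly truthful. No policy guarantees more than half (Theorem 5.1).
2. **A Characterization of Delegation Policies.** Over a long horizon, the only restriction on an agent's delegation rate is that it be monotone in the agent's information. Every monotone schedule can be implemented with the work placed on the agent's best tasks (Theorems 4.3 and 4.4).
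3. **An Exact Price for Trust.** The user can guarantee a share $\alpha_H$ from honest agents and a share $\alpha_S$ from strategic agents if and only if $\alpha_S\le\frac12$ and $\alpha_H+\alpha_S\le1$ (Theorem 5.2). We also compute the smallest additive loss she can guarantee (Theorem 5.4).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 characterizes policies and Section 5 derives the welfare bounds. All proofs are in the appendices.

## 2 Related work

**Cheap talk and reputation.** We keep the stage payoffs and the monitoring of Arghal et al. (2026). Their user is myopic and knows the two possible confidence levels. Ours follows a fixed policy and knows nothing about the confidence levels. Mathevet et al. (2019), Pei (2023) and Best and Quigley (2024) ask when repetition gives a sender the persuasion value of Kamenica and Gentzkow (2011). We ask what the receiver can guarantee.

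**Calibration tests and scoring rules.** The pooling in our opening example is known. Guo and Shmaya (2021) show that a sender facing a high cost of miscalibration can attain its persuasion value. Jain and Perchet (2024) show the same for a forecaster who must pass a calibration test. Lovén and Tarkoma (2026) study how an approval decision distorts a scored report. These papers analyze particular ways of evaluating reports. Our limits apply to all policies, and our policy attains them.

**Quotas and mechanisms without money.** Quotas that link many decisions go back to Jackson and Sonnenschein (2007); see also Frankel (2016). They rely on a known distribution of types. The closest work to ours is Bergemann, Gan and Li (2023). In a static model with a known prior, where the receiver can condition on the sender's signal structure, they show that a fixed quota is robustly optimal under regret and ratio criteria. The tension between a poorly informed and a well-informed sender, which drives our lower bounds, is of the kind they study. In our setting the signal structure is hidden, the prior is unknown and may drift arbitrarily, and outcomes are censored. A fixed quota then guarantees no positive share of the gains, and neither does a quota that depends on the agent's mean accuracy.

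Chassang (2013), Camara et al. (2020) and Collina et al. (2023) design prior-free dynamic mechanisms for other agency problems. Dai et al. (2025) allocate a resource without money or priors, using audits of the winner's true value. Our audits reveal only one success or failure, which is why pooling cannot be detected.

**Borrowed tools.** Monotonicity constraints arising from imitation are standard under partial verification (Green and Laffont, 1986; Hart et al., 2017). Our bonus is the quadratic score of Brier (1950). Our threshold update is online gradient descent on a dual price (Zinkevich, 2003; Balseiro et al., 2023). The fact that the midpoint of a nonnegative concave curve reaches half its peak is familiar from auction theory (Dhangwatnotai et al., 2015).

## 3 The Long Confidence Game

In round $t=1,2,\dots$ the agent observes its probability of success $\rho_t$ and reports $s_t\in[0,1]$. The user then delegates ($d_t=1$) or does the task herself ($d_t=0$). She sees the agent's outcome $z_t\in\{0,1\}$ only if she delegates. As in Arghal et al. (2026), success is worth $r$, her own effort costs $e$, and delegation costs a fee $c$, with $0<c<e<r$. Delegating changes her payoff by $r(z_t-\rho^*)$, where $\rho^*=1-(e-c)/r\in(0,1)$.

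**Environments.** An *environment* is a random sequence $(\rho_t)$ in $[0,1]$ with an arbitrary law, unaffected by play. The agent sees all past play and the current $\rho_t$. It may also know more about the sequence, up to its whole future. Given the sequence and the agent's knowledge of it, the $z_t$ are independent Bernoulli$(\rho_t)$ variables.

For a distribution $F$ on $[0,1]$, *environment $F$* is the case in which the $\rho_t$ are i.i.d. from $F$ and the agent learns each in its own round. The original game has $F$ supported on two known points $\rho^-<\rho^+$, with an unknown weight $\theta$ on $\rho^+$.

**Policies and payoffs.** A *policy* is any rule, possibly randomized, that maps the user's observations and the current report to $d_t$. It does not depend on the environment, and the agent knows it. Both players weight rounds by $\delta_1\ge\delta_2\ge\dots\ge0$ with $\sum_t\delta_t=1$, and we call $T=1/\delta_1$ the *horizon*. This covers finite horizons and discounting. With a finite horizon, we let play continue formally with zero weight.

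For an agent strategy $\sigma$, define
$$
U(\sigma)=\mathbb E\sum_t\delta_td_t,\qquad
W(\sigma)=\mathbb E\sum_t\delta_td_t(\rho_t-\rho^*),\qquad
M(\sigma)=\mathbb E\sum_t\delta_t(s_t-\rho_t)^2 .
$$
These are the agent's revenue in units of $c$, the user's gain in units of $r$, and the error in the reports. The first-best gain is $W^*=\mathbb E\sum_t\delta_t(\rho_t-\rho^*)^+$. We write $\sigma^H$ for the honest strategy $s_t=\rho_t$, and $U^*=\sup_\sigma U(\sigma)$.

**Definition 3.1.** A strategy $\sigma$ is *$\Delta$-optimal* if $U(\sigma)\ge U^*-\Delta$. It is *$\Delta$-reasonable* if $U(\sigma)\ge U(\sigma^H)-\Delta$.

Honest and optimal agents are both reasonable. So is an agent that optimizes badly but does not lose money by lying. This matters because the LLM agent of Arghal et al. (2026) misjudges the user and does not best respond. Our main guarantee holds for all reasonable strategies. Our impossibility results hold even for optimal strategies that break ties in the user's favor.

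**Surplus curves.** The most the user can gain by delegating a share $x\in[0,1]$ of tasks drawn from $F$ is
$$
S_F(x)=\max_{\substack{0\le\varphi\le1\\ \mathbb E_F\varphi(\rho)=x}}\mathbb E_F[\varphi(\rho)(\rho-\rho^*)]
=\int_0^x\big(F^{-1}(1-y)-\rho^*\big)\,dy. \tag{1}
$$
This curve is concave, starts at $0$, and has slopes in $[-\rho^*,1-\rho^*]$. In particular it is 1-Lipschitz. Its maximum is $S_F^*=\mathbb E_F(\rho-\rho^*)^+$. Writing $\rho-\rho^*=(\rho-\tau)+(\tau-\rho^*)$ in (1) gives
$$
S_F(x)\le\mathbb E_F(\rho-\tau)^++(\tau-\rho^*)x\qquad\text{for all }\tau\in\mathbb R. \tag{2}
$$

For continuous functions on $[0,1]$, write $G\preceq G'$ if $G\le G'$ pointwise and $G(1)=G'(1)$. We use the following classical fact (Blackwell, 1953; Strassen, 1965; Shaked and Shanthikumar, 2007, Sec. 3.A). We have $S_{F'}\preceq S_F$ if and only if some coupling of $\rho\sim F$ and $\rho'\sim F'$ satisfies $\mathbb E[\rho\mid\rho']=\rho'$. In that case $F'$ is a *garbling* of $F$: an agent with the same mean accuracy and less self-knowledge.

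## 4 Characterization of policies

### 4.1 What every policy must concede

An agent can always discard information and behave like one of its garblings. Outcomes do not expose it, because its coarser beliefs remain calibrated.

**Lemma 4.1 (Imitation).** *Fix any policy and any weights.*

1. *In environment $F$, every strategy satisfies $W(\sigma)\le S_F(U(\sigma))$.*
2. *If $F'$ is a garbling of $F$, then $U^*(F)\ge U^*(F')$.*

A promise to use honest agents well thus becomes an obligation to strategic ones. For $\alpha,R\in(0,1]$ and a continuous function $G$, define
$$
Q_{\alpha,R}(G)=\max_{x\in[0,1]}x\,\phi(G(x)),\qquad
\phi(g)=\begin{cases}(\alpha-R/g)^+&g>0,\\0&g\le0.\end{cases} \tag{3}
$$

**Proposition 4.2 (The least concession).** *Suppose a policy satisfies $W(\sigma^H)\ge\alpha W^*-R$ in every i.i.d. environment with at most two confidence levels. Then $U^*(F)\ge Q_{\alpha,R}(S_F)$ for every $F$.*

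Both proofs are in Appendix A. Let $b(F)=\max\{x:S_F(x)\ge0\}$ be the *break-even share*, the largest share of tasks the user can delegate without loss. If $S_F^*>0$, then $Q_{\alpha,R}(S_F)\to\alpha b(F)$ as $R\to0$. A user who wants a fraction $\alpha$ of the gains must let the agent have a fraction $\alpha$ of its break-even share.

### 4.2 The floating-threshold policy

We now show that she need concede nothing more. A *quota rule* is a map $Q:C[0,1]\to[0,1]$ that is nondecreasing for $\preceq$ and $L$-Lipschitz in the supremum norm, for some $L\ge1$. The function $\phi$ in (3) is nondecreasing with slope at most $1/R$, so $Q_{\alpha,R}$ is a quota rule with $L=1/R$.

Fix a quota rule and $\eta\in(0,\frac12]$. Let $B$ be the least positive integer with
$$
B\ge L^2\eta^{-7}\log(2B+2). \tag{4}
$$
Divide the rounds into consecutive blocks $I_1,I_2,\dots$ of length $B$. The policy $\Pi(Q,\eta)$ starts from the threshold $\tau_1=\rho^*$ and proceeds as follows in block $j$.

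1. **Delegate.** After the report $s_t$, set $p_t=\mathbf 1\{s_t>\tau_j\}$ and draw an independent audit $a_t\sim\text{Bernoulli}(\eta)$. Delegate if $p_t=1$ or $a_t=1$. Record $\hat z_t=a_tz_t/\eta$.
2. **Estimate.** For $i=0,\dots,B+1$, let $A_i=\{t\in I_j:s_t\ge i/B\}$. Let $\hat G_j$ be the piecewise linear function through the points
$$
\Big(\frac{|A_i|}{B},\ \frac1B\sum_{t\in A_i}(\hat z_t-\rho^*)\Big).
$$
Let $\hat\psi_j$ be the score $\frac1B\sum_{t\in I_j}(2s_t\hat z_t-s_t^2)$, clipped to $[-1,1]$.
3. **Credit.** Award the quota $q_j=(1-2\eta)Q(\hat G_j)+\eta(1+\hat\psi_j)$, which lies in $[0,1]$.
4. **Adjust.** With $x_j=\frac1B\sum_{t\in I_j}p_t$, set $\tau_{j+1}=\tau_j+\eta(x_j-q_j)$.

Let $S_j$ be the surplus curve of the empirical distribution of $(\rho_t)_{t\in I_j}$. Put $\omega_j=\sum_{t\in I_j}\delta_t$, and write $\langle y\rangle=\mathbb E\sum_j\omega_jy_j$ for a sequence $y$ indexed by blocks.

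**Theorem 4.3 (Implementation).** *Let $T\ge B\eta^{-4}$. Under $\Pi(Q,\eta)$, in every environment, every $\eta^3$-reasonable strategy satisfies*
$$
M(\sigma)\le16\eta^2,\qquad
\big|U(\sigma)-\langle Q(S_j)\rangle\big|\le9\eta,\qquad
W(\sigma)\ge\big\langle S_j(Q(S_j))\big\rangle-13\eta .
$$

The proof is in Appendix B. The policy separates how many tasks the agent receives from which tasks it receives. Inflated reports win tasks now but raise the threshold later, so the agent's total is pinned to its quotas. Those quotas are computed from the outcomes that the reports actually predict. No misreport can lift the resulting curve above the true one, and $Q$ is monotone, so misreporting cannot raise the main part of the quota. It does lower the score. A reasonable agent is therefore nearly truthful.

The user must set $\tau_j$ before seeing the block, and the next block may look nothing like the last. This does no harm, because (2) holds for every threshold. Her errors enter only through the products $(\tau_j-\rho^*)(x_j-q_j)$, and the update rule keeps their average from being materially negative.

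### 4.3 The achievable outcomes

Let $\mathcal F$ be a finite set of distributions. Call $q:\mathcal F\to[0,1]$ *monotone* if $q(F)\ge q(F')$ whenever $F'$ is a garbling of $F$.

**Theorem 4.4 (Monotonicity is the only constraint).**

1. *Under any policy, $q(F)=U^*(F)$ is monotone, and every $\Delta$-optimal strategy in environment $F$ has $W\le S_F(q(F))+\Delta$.*
2. *For every monotone $q$ and every $\eta\in(0,\frac12]$, there is a policy with the following property at all sufficiently long horizons. In each environment $F\in\mathcal F$, every $\eta^3$-reasonable strategy has*
$$
|U-q(F)|\le10\eta,\qquad W\ge S_F(q(F))-14\eta,\qquad M\le16\eta^2 .
$$

The proof is in Appendix C. A Bayesian user facing an optimizing agent, with prior $\pi$ on $\mathcal F$, therefore solves a finite concave program in the long run. She maximizes $\sum_F\pi(F)S_F(q(F))$ over monotone $q$. She can approach the first best if and only if some monotone $q$ selects a maximizer of every $S_F$.

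This condition holds in the original Confidence Game. There, different abilities have different mean accuracies, so none is a garbling of another. The loss that survives a long horizon comes from uncertainty about *how well the agent knows itself*. Uncertainty about how often it succeeds costs nothing in the limit.

## 5 Welfare Impact

We now allow every environment. The proofs for this section are in Appendix D.

**The guaranteed share.** The break-even share is where the concave curve $S_F$ returns to zero, or the end of its domain. At half that share the curve reaches at least half its peak, wherever the peak lies. This suggests the rule $Q_{1/2,\eta}$.

**Theorem 5.1 (Exactly half).**

1. *There is an absolute constant $C$ such that the following holds for $\eta\in(0,\frac12]$ and $T\ge C\eta^{-13}\log(1/\eta)$. Under $\Pi(Q_{1/2,\eta},\eta)$, in every environment, every $\eta^3$-reasonable strategy satisfies*
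$$
W(\sigma)\ge\tfrac12W^*-15\eta,\qquad M(\sigma)\le16\eta^2 .
$$
2. *For every $\alpha>\frac12$ there are $\gamma>0$ and two i.i.d. environments, each with at most two confidence levels, with the following property. Under any policy and any weights, in one of the two environments every $\gamma$-optimal strategy has $W(\sigma)<\alpha W^*-\gamma$.*

Arghal et al. (2026) ask how capable a strategic agent must be to be worth using, and what honesty is worth. Over a long horizon, any agent that would be worth using if honest is still worth using. Knowing that it is honest is worth a factor of two in the worst case.

**The price of trust.** A user who thinks honesty likely may prefer a better guarantee from honest agents. Here we allow one optional message before round 1, which an honest agent never sends.

Call $(\alpha_H,\alpha_S)\in[0,1]^2$ *attainable* if for every $\varepsilon>0$ there are a policy and a $\Delta>0$ such that, at all sufficiently long horizons and in every environment,
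$$
W(\sigma^H)\ge\alpha_HW^*-\varepsilon,\qquad
W(\sigma)\ge\alpha_SW^*-\varepsilon\quad\text{for all $\Delta$-optimal }\sigma .
$$

**Theorem 5.2 (Trust frontier).** *The pair $(\alpha_H,\alpha_S)$ is attainable if and only if $\alpha_S\le\frac12$ and $\alpha_H+\alpha_S\le1$. The necessity holds whatever additional messages are allowed.*

Beyond one half, each point gained from honest agents is lost to strategic ones. At the end of the frontier, the loss occurs for every distribution and not only in the worst case.

**Corollary 5.3 (Efficient users are fully exploited).** *For every $F$ and $\varepsilon>0$ there is $R>0$ with the following property. Suppose a policy has $W(\sigma^H)\ge W^*-R$ in every i.i.d. environment with at most two confidence levels. Then every $R$-optimal strategy in environment $F$ has*
$$
W(\sigma)\le(\mathbb E_F\rho-\rho^*)^++\varepsilon .
$$

The first term is what the user gets by ignoring the reports and either always or never delegating. The corollary covers every calibration test, recalibration method or learning algorithm that is asymptotically efficient with honest agents. Protection requires sometimes refusing a task that a calibrated report says is worth delegating.

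**The additive loss.** The ratio $\frac12$ is approached when the gains are small. The next result shows that the unavoidable loss is also bounded away from zero in absolute terms. Let
$$
R^*=(1-\rho^*)\max_{0\le v\le\sqrt{\rho^*}}\frac{v^2(1-v)}{1+v}.
$$

**Theorem 5.4 (Minimax loss).** *Under $\Pi(Q_{1,R^*},\eta)$, at the horizons of Theorem 4.3, every $\eta^3$-reasonable strategy has $W\ge W^*-R^*-14\eta$ in every environment. Conversely, under any policy and any weights, there is an i.i.d. environment in which every $\Delta$-optimal strategy has $W\le W^*-R^*+\Delta$.*

At the value $\rho^*=0.6$ used by Arghal et al. (2026), $R^*\approx0.036$. By Corollary 5.3, a policy that is efficient with honest agents can lose nearly $\rho^*(1-\rho^*)=0.24$. This happens against an agent that is sure to solve 60% of tasks and sure to fail on the rest.

**Deliberate failure.** An agent might also manipulate its record by underperforming. The main guarantee survives this.

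**Proposition 5.5 (Sandbagging).** *Suppose the agent may lower its success probability to any $\tilde\rho_t\le\rho_t$ without seeing $a_t$. Compute $W$ with $\tilde\rho_t$ and $W^*$ with $\rho_t$, and let $\sigma^H$ use $\tilde\rho_t=\rho_t$. Then the welfare bound in Theorem 5.1(1) holds with $19\eta$ in place of $15\eta$.*

## 6 Conclusion

Checking calibration cannot protect a user, because a well-informed agent can pass as a poorly informed honest one. Rationing can. A user who grants the agent half of its break-even share obtains nearly truthful reports and half of the gains on any task sequence, and no policy guarantees more.

These guarantees assume that the user keeps to her policy, that the agent is patient, and that the tasks do not react to play. They are not equilibrium results for a myopic user. The exponent $1/13$ is not optimized, and the horizons it requires are far too long for direct use. The optimal rate, and the optimal share when several agents compete, remain open.

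## Appendix A: Proofs of Lemma 4.1 and Proposition 4.2

**Proof of Lemma 4.1.** (1) Put $\varphi(\rho)=\sum_t\delta_t\,\mathbb P(d_t=1\mid\rho_t=\rho)$. Then $0\le\varphi\le1$, $\mathbb E_F\varphi=U$ and $\mathbb E_F[\varphi(\rho)(\rho-\rho^*)]=W$. Apply (1).

(2) Fix a strategy for environment $F'$ and a coupling with $\mathbb E[\rho\mid\rho']=\rho'$. In environment $F$, let the agent draw $\rho'_t$ from the conditional law of $\rho'$ given $\rho=\rho_t$, and play the given strategy on the $\rho'_t$. The pairs $(\rho'_t,z_t)$ are i.i.d., with $\rho'_t\sim F'$ and
$$
\mathbb P(z_t=1\mid\rho'_t)=\mathbb E[\rho_t\mid\rho'_t]=\rho'_t .
$$
Reports, decisions and outcomes therefore have the same joint law as in environment $F'$, and $U$ is the same. The argument does not depend on the message space. ∎

**Proof of Proposition 4.2.** Take $x$ with $S_F(x)>0$. Let $F_x$ be the distribution obtained by replacing the top share $x$ of $F$ by its mean, and the remainder by its mean. Then $S_{F_x}$ is the linear interpolation of $S_F$ at $0,x,1$. Hence $F_x$ is a garbling of $F$, and $S_{F_x}(y)\le yS_F(x)/x$ for all $y$.

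In environment $F_x$ we have $W^*\ge S_F(x)$. The hypothesis and Lemma 4.1(1) give
$$
\alpha S_F(x)-R\le W(\sigma^H)\le U(\sigma^H)\,S_F(x)/x .
$$
By Lemma 4.1(2), $U^*(F)\ge x(\alpha-R/S_F(x))$. Maximize over $x$ and use $U^*(F)\ge0$. ∎

## Appendix B: Proof of Theorem 4.3

Write
$$
Q_j=Q(S_j),\qquad u_j=\tau_j-\rho^*,\qquad m_j=\frac1B\sum_{t\in I_j}(s_t-\rho_t)^2,\qquad
\nu=\sqrt{\frac{\log(2B+2)}{\eta B}} .
$$
By (4), $L\nu\le\eta^3$. Also $1/B\le1/\sqrt{\eta B}\le\nu$.

Let $\mathcal H_t$ be generated by the whole sequence $(\rho_{t'})_{t'\ge1}$, the agent's private information and randomization, and all audits and outcomes before round $t$. Then $s_t$ and $p_t$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the variables $a_t$ and $z_t$ are independent, with means $\eta$ and $\rho_t$.

We use two facts about the weights. First, if $|y_t|\le1$ and $\bar y_j$ is the average of $y_t$ over $I_j$, then
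$$
\Big|\sum_t\delta_ty_t-\sum_j\omega_j\bar y_j\Big|
\le\sum_jB\big(\delta_{(j-1)B+1}-\delta_{jB+1}\big)=\frac BT\le\eta^4. \tag{5}
$$
Second, the $\omega_j$ are nonincreasing, sum to one, and satisfy $\omega_1\le B/T\le\eta^4$. For any bounded sequence,
$$
\sum_j\omega_jy_j=\sum_J(\omega_J-\omega_{J+1})\sum_{j\le J}y_j. \tag{6}
$$

Claims 1–3 hold for every strategy. Claims 4 and 5 use reasonableness.

**Claim 1: the threshold clears the agent's account.** *We have $|\langle x-q\rangle|\le2\eta^3$ and $\langle u(x-q)\rangle\ge-\eta/2$.*

The threshold moves by at most $\eta$ per block. If $\tau_j<0$, then $x_j=1$ and the threshold does not fall. If $\tau_j>1$, then $x_j=0$ and it does not rise. Hence $\tau_j\in[-\eta,1+\eta]$ and $|u_j|\le2$ for all $j$. Since $u_1=0$,
$$
\Big|\sum_{j\le J}(x_j-q_j)\Big|=\frac{|u_{J+1}|}{\eta}\le\frac2\eta .
$$
By (6), $|\langle x-q\rangle|\le2\omega_1/\eta\le2\eta^3$.

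Squaring the update gives $u_{j+1}^2\le u_j^2+2\eta u_j(x_j-q_j)+\eta^2$. Summing,
$$
\sum_{j\le J}\big[u_j(x_j-q_j)+\eta/2\big]\ge0\qquad\text{for every }J .
$$
The second bound follows from (6).

**Claim 2: the estimates are accurate.** *Let $G_j$ be defined like $\hat G_j$, with $\rho_t$ in place of $\hat z_t$. Let $\psi_j=\frac1B\sum_{t\in I_j}(2s_t\rho_t-s_t^2)$. Then $\mathbb E\|\hat G_j-G_j\|_\infty\le2\nu$ and $\mathbb E|\hat\psi_j-\psi_j|\le2\nu$.*

The variable $X_t=\hat z_t-\rho_t$ satisfies $|X_t|\le1/\eta$. Given $\mathcal H_t$, it has mean zero and second moment at most $1/\eta$. The two curves have the same knots, so
$$
\|\hat G_j-G_j\|_\infty=\frac1B\max_{0\le i\le B}|N_i|,\qquad
N_i=\sum_{t\in I_j}\mathbf 1\{s_t\ge i/B\}X_t .
$$
Take $\lambda=\eta\nu\le\eta$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, conditioning round by round gives $\mathbb E\exp(\pm\lambda N_i)\le\exp(B\lambda^2/\eta)$. Jensen's inequality, applied to the maximum of these $2B+2$ exponentials, yields
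$$
\mathbb E\max_i|N_i|\le\frac{\log(2B+2)}{\lambda}+\frac{B\lambda}{\eta}=2B\nu .
$$

Before clipping, the score differs from $\psi_j$ by $\frac2B\sum_{t\in I_j}s_tX_t$. The terms are martingale differences, so this has second moment at most $4/(\eta B)\le4\nu^2$. Clipping does not increase the error, because $\psi_j\in[-1,1]$.

**Claim 3: misreporting can only lower the quota, up to noise.** *Define*
$$
q_j^\circ=(1-2\eta)Q_j+\eta\Big(1+\frac1B\sum_{t\in I_j}\rho_t^2\Big),\qquad
D_j=(1-2\eta)\big(Q_j-Q(G_j)\big).
$$
*Then $D_j\ge0$ and*
$$
q_j=q_j^\circ-D_j-\eta m_j+\xi_j,\qquad\mathbb E|\xi_j|\le3\eta^3. \tag{7}
$$
*Under $\sigma^H$, $m_j=0$ and $D_j\le\eta^3$.*

At each knot, $G_j$ is the surplus from some set of $|A_i|$ tasks in the block, so it is at most $S_j$ there. Since $S_j$ is concave, $G_j\le S_j$ everywhere. The curves agree at $1$ because $A_0=I_j$. Thus $G_j\preceq S_j$, and $D_j\ge0$ by monotonicity of $Q$.

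Since $\psi_j=\frac1B\sum_{t\in I_j}\rho_t^2-m_j$, the identity in (7) holds with
$$
\xi_j=(1-2\eta)\big(Q(\hat G_j)-Q(G_j)\big)+\eta(\hat\psi_j-\psi_j).
$$
Claim 2 gives $\mathbb E|\xi_j|\le2L\nu+2\eta\nu\le3\eta^3$.

Under $\sigma^H$, each $A_i$ consists of the best tasks in the block, so $G_j=S_j$ at every knot. Between consecutive knots the slope of $S_j$ varies by at most $1/B$. Hence $\|G_j-S_j\|_\infty\le1/B$ and $D_j\le L/B\le\eta^3$.

**Claim 4: a reasonable agent is nearly truthful.** *If $\sigma$ is $\eta^3$-reasonable, then*
$$
\langle D\rangle+\eta\langle m\rangle\le15\eta^3. \tag{8}
$$

We have $\mathbb E[d_t\mid\mathcal H_t]=\eta+(1-\eta)p_t$. Combining (5), Claim 1 and (7), every strategy satisfies
$$
U(\sigma)=\eta+(1-\eta)\big[\langle q^\circ\rangle-\langle D\rangle-\eta\langle m\rangle+E_\sigma\big],
\qquad|E_\sigma|\le\eta^4+2\eta^3+3\eta^3\le6\eta^3. \tag{9}
$$
The term $\langle q^\circ\rangle$ depends only on the environment. Under $\sigma^H$, the bracket is at least $\langle q^\circ\rangle-7\eta^3$. Therefore $U(\sigma)\ge U(\sigma^H)-\eta^3$ implies
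$$
\langle D\rangle+\eta\langle m\rangle\le13\eta^3+\frac{\eta^3}{1-\eta}\le15\eta^3 .
$$

Two conclusions of the theorem follow. By (5) and (8), $M(\sigma)\le15\eta^2+\eta^4\le16\eta^2$. Next, $|q_j^\circ-Q_j|\le2\eta$, so (7) and (8) give
$$
\langle|q_j-Q_j|\rangle\le2\eta+18\eta^3\le7\eta. \tag{10}
$$
With (5) and Claim 1, this gives $|U(\sigma)-\langle Q_j\rangle|\le\eta+\eta^4+2\eta^3+7\eta\le9\eta$.

**Claim 5: the work is placed on the best tasks.** *If (8) holds, then $W(\sigma)\ge\langle S_j(Q_j)\rangle-13\eta$.*

For $t\in I_j$,
$$
p_t(\rho_t-\tau_j)\ge(\rho_t-\tau_j)^+-|s_t-\rho_t| .
$$
Indeed, $p_t(\rho_t-\tau_j)$ differs from $(\rho_t-\tau_j)^+$ only when $\tau_j$ lies between $s_t$ and $\rho_t$, and then by $|\rho_t-\tau_j|$.

Let $w_j=\frac1B\sum_{t\in I_j}p_t(\rho_t-\rho^*)$. Average the last display over the block and use Cauchy–Schwarz. Then apply (2) with $\tau=\tau_j$ and $x=q_j$:
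$$
\begin{aligned}
w_j&\ge\frac1B\sum_{t\in I_j}(\rho_t-\tau_j)^++u_jx_j-\sqrt{m_j}\\
&\ge S_j(q_j)+u_j(x_j-q_j)-\sqrt{m_j}.
\end{aligned} \tag{11}
$$
The curve $S_j$ is 1-Lipschitz, and $\langle\sqrt m\rangle\le\sqrt{\langle m\rangle}\le4\eta$ by (8). With (10) and Claim 1,
$$
\langle w\rangle\ge\langle S_j(Q_j)\rangle-7\eta-\tfrac12\eta-4\eta .
$$
Audits cost the user at most $\eta$, and passing from block weights to round weights costs at most $\eta^4$ by (5). The total is below $13\eta$. ∎

## Appendix C: Proof of Theorem 4.4

Part 1 follows from Lemma 4.1, because $S_F$ is 1-Lipschitz.

For part 2 we extend $q$ to a quota rule. Put
$$
\operatorname{gap}(F,G)=\max\Big\{\max_x\big(S_F(x)-G(x)\big),\ |S_F(1)-G(1)|\Big\}.
$$
As a function of $G$, this is nonnegative, 1-Lipschitz and nonincreasing for $\preceq$. It vanishes exactly when $S_F\preceq G$. Choose $L\ge1$ so large that $L\operatorname{gap}(F',S_F)\ge1$ whenever $F,F'\in\mathcal F$ and this gap is positive. Then
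$$
Q(G)=\max_{F'\in\mathcal F}\big(q(F')-L\operatorname{gap}(F',G)\big)^+
$$
is a quota rule. At $G=S_F$ only garblings of $F$ contribute, so monotonicity gives $Q(S_F)=q(F)$.

In environment $F$, let $\hat F_j$ be the empirical distribution function of block $j$. By (1),
$$
\mathbb E\|S_j-S_F\|_\infty
\le\mathbb E\int_0^1|\hat F_j^{-1}-F^{-1}|
=\mathbb E\int_0^1|\hat F_j-F|
\le\frac1{2\sqrt B}.
$$
By (4), $L/\sqrt B\le\eta$. Hence $\mathbb E|Q(S_j)-q(F)|\le\eta/2$ and $\mathbb E|S_j(Q(S_j))-S_F(q(F))|\le\eta$. Apply Theorem 4.3. ∎

## Appendix D: Proofs of the welfare results

### D.1 Two lemmas

**Lemma D.1 (Surplus at the quota).** *Let $S$ be a surplus curve with maximum $S^*$ attained at $x^*$, and let $q=Q_{\alpha,R}(S)$.*

1. *If $q\le x^*$, then $S(q)\ge\alpha S^*-R$.*
2. *If $q>x^*$, then $S(q)\ge(1-\alpha)S^*$.*
3. *If $q>x^*$, $\alpha=1$ and $R=R^*$, then $S(q)\ge S^*-R^*$.*

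*Proof.* If $S^*=0$, then $q=0$ and the claims are immediate. Assume $S^*>0$, so that $x^*>0$.

(1) By (3), $q\ge x^*(\alpha-R/S^*)$. Concavity gives $S(q)\ge(q/x^*)S^*\ge\alpha S^*-R$.

(2) Let $x$ attain the maximum in (3), and put $g=S(x)>0$. Then $x^*<q<\alpha x\le x$. Concavity on $[x^*,x]$ gives
$$
S(q)\ge S^*\frac{x-q}{x-x^*}\ge S^*\frac{x-q}{x}\ge(1-\alpha)S^* .
$$

(3) With $x$ and $g$ as above, $x-q=xR/g$. Put $k=(S^*-g)/(x-x^*)\in[0,\rho^*]$. Concavity gives $S(q)\ge g+kxR/g$. This is at least $S^*-R$ provided that
$$
R\ge\frac{g(S^*-g)}{g+kx}. \tag{12}
$$
Put $a=S^*/x^*\in(0,1-\rho^*]$, $y=x^*/x$ and $v=\sqrt{k/(a+k)}$. Then
$$
g=x(a+k)(y-v^2),\qquad g+kx=xy(a+k),\qquad S^*-g=kx(1-y).
$$
So the right side of (12) equals
$$
kx(1-y)(1-v^2/y)=kx\,(1+v^2-y-v^2/y)\le k(1-v)^2 .
$$
For fixed $k$, the last expression is nondecreasing in $a$, so we may take $a=1-\rho^*$. Then $k=(1-\rho^*)v^2/(1-v^2)$, and $k\le\rho^*$ is equivalent to $v\le\sqrt{\rho^*}$. Thus
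$$
k(1-v)^2=(1-\rho^*)\frac{v^2(1-v)}{1+v}\le R^*,
$$
which proves (12). ∎

**Lemma D.2 (Two agents with the same accuracy).** *Let $k\in(0,\rho^*]$ and $\theta\in(0,1)$ satisfy $g:=\theta(1-\rho^*)-(1-\theta)k>0$. Let $F$ put mass $\theta$ on $1$ and the rest on $\rho^*-k$. Let $F'$ be the point mass at $\rho^*+g$. Under any policy, $U^*(F)\ge U^*(F')$, and every strategy satisfies*
$$
\begin{aligned}
&\text{in environment }F':&&W^*=g,&&W=gU;\\
&\text{in environment }F:&&W^*=g+k(1-\theta),&&W\le g+k(1-U).
\end{aligned}
$$

*Proof.* The mean of $F$ is $\rho^*+g$, so $F'$ is a garbling of $F$ and Lemma 4.1(2) applies. The bound on $W$ in environment $F$ is Lemma 4.1(1) followed by (2) with $\tau=\rho^*-k$. The equalities follow from the definitions. ∎

### D.2 Proof of Theorem 5.1

(1) Here $L=1/\eta$, so (4) gives $B=O(\eta^{-9}\log(1/\eta))$. Theorem 4.3 therefore applies at the stated horizons. By Lemma D.1, $S_j(Q_j)\ge\frac12S_j^*-\eta$ in every block. By (5), $\langle S_j^*\rangle\ge W^*-\eta^4$. Hence
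$$
W(\sigma)\ge\tfrac12W^*-\eta^4-\eta-13\eta\ge\tfrac12W^*-15\eta .
$$
The bound on $M$ is part of Theorem 4.3.

(2) We prove a statement that also gives the necessity in Theorem 5.2.

**Claim:** *Let $\alpha_1,\alpha_2\in[0,1]$ with $\alpha_1+\alpha_2>1$. There are $F,F'$ and $\gamma>0$ such that the following holds under any policy and any weights. If some strategy has $W\ge\alpha_1W^*-\gamma$ in environment $F'$, then every $\gamma$-optimal strategy has $W<\alpha_2W^*-\gamma$ in environment $F$.*

Apply Lemma D.2 with a small $k$ and $\theta=(k+k^2)/(1-\rho^*+k)$, so that $g=k^2$. Put $\gamma=k^3$. The hypothesis gives $U^*(F')\ge\alpha_1-k$. Every $\gamma$-optimal strategy in environment $F$ therefore has $U\ge\alpha_1-2k$, and so
$$
W\le k(1-\alpha_1)+3k^2 .
$$
In that environment $W^*/k\to1$ as $k\to0$. Since $1-\alpha_1<\alpha_2$, the claim holds for small $k$.

Taking $\alpha_1=\alpha_2=\min\{\alpha,1\}$ proves part 2. ∎

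### D.3 Proof of Theorem 5.2

*Necessity.* If $\alpha_H+\alpha_S>1$, apply the claim above with $(\alpha_1,\alpha_2)=(\alpha_H,\alpha_S)$ and the honest strategy in environment $F'$. If $\alpha_S>\frac12$, apply it with $\alpha_1=\alpha_2=\alpha_S$ and a $\Delta$-optimal strategy in environment $F'$. In both cases, take $\varepsilon<\gamma$ and a $\min\{\Delta,\gamma\}$-optimal strategy in environment $F$. This contradicts attainability.

*Sufficiency.* It is enough to attain $(\alpha,1-\alpha)$ for $\alpha\in[\frac12,1]$. If the agent sends the optional message, run $\Pi(Q_{\alpha,\eta},\eta)$. If it does not, run the same policy with the floored update
$$
\tau_{j+1}=\max\{\rho^*,\ \tau_j+\eta(x_j-q_j)\}.
$$
Under the floor we have $0\le u_j\le2$, and
$$
u_{j+1}\ge u_j+\eta(x_j-q_j),\qquad u_{j+1}^2\le\big(u_j+\eta(x_j-q_j)\big)^2 .
$$
The proof of Claim 1 in Appendix B therefore still gives $\langle x-q\rangle\le2\eta^3$ and $\langle u(x-q)\rangle\ge-\eta/2$, whichever update is used. Claims 2 and 3 do not involve the update. So (9) holds with $E_\sigma\le6\eta^3$ for every strategy, and with $|E_\sigma|\le6\eta^3$ for strategies that always send the message.

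An $\eta^3$-optimal agent earns at least the payoff from sending the message and then reporting truthfully, minus $\eta^3$. The proof of Claim 4 gives (8), and Claim 5 applies unchanged. Lemma D.1 gives $S_j(Q_j)\ge(1-\alpha)S_j^*-\eta$. Hence $W(\sigma)\ge(1-\alpha)W^*-15\eta$.

The honest agent satisfies (8) by Claim 3, and it always has $u_j\ge0$. For every $y\le q_j$, inequality (2) then gives
$$
S_j(y)\le\frac1B\sum_{t\in I_j}(\rho_t-\tau_j)^++u_jq_j .
$$
So (11) holds with $S_j$ replaced by $\bar S_j(x)=\max_{y\le x}S_j(y)$, which is also 1-Lipschitz. By Lemma D.1(1), $\bar S_j(Q_j)\ge\alpha S_j^*-\eta$ when $Q_j$ is at most a maximizer of $S_j$. Otherwise $\bar S_j(Q_j)=S_j^*$. Hence $W(\sigma^H)\ge\alpha W^*-15\eta$. Take $\eta\le\varepsilon/15$ and $\Delta=\eta^3$. ∎

### D.4 Proof of Corollary 5.3

If $S_F^*=0$, then $W\le0$ and there is nothing to prove. Otherwise concavity gives $S_F>0$ on $(0,b(F))$, so $Q_{1,R}(S_F)\to b(F)$ as $R\to0$. By Proposition 4.2, for small $R$ every $R$-optimal strategy has $U\ge b(F)-\varepsilon$.

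The curve $S_F$ is 1-Lipschitz and nonincreasing beyond $b(F)$. Lemma 4.1(1) therefore gives $W\le S_F(b(F))+\varepsilon$. Finally, $S_F(b(F))=\max\{S_F(1),0\}=(\mathbb E_F\rho-\rho^*)^+$. ∎

### D.5 Proof of Theorem 5.4

Parts 1 and 3 of Lemma D.1 give $S_j(Q_j)\ge S_j^*-R^*$ in every block. The guarantee follows from Theorem 4.3 and (5).

For the converse, let $v$ attain the maximum defining $R^*$. Apply Lemma D.2 with $\theta=v$ and $k=(1-\rho^*)v^2/(1-v^2)\le\rho^*$. Then $g=(1-\rho^*)v/(1+v)$. Put $x=U^*(F')$.

In environment $F'$, every strategy has $W^*-W\ge g(1-x)$. In environment $F$, every $\Delta$-optimal strategy has $W^*-W\ge k(x-v)-\Delta$. The larger of $g(1-x)$ and $k(x-v)$ is at least their average with weights $k$ and $g$, which is
$$
\frac{gk(1-v)}{g+k}=(1-\rho^*)\frac{v^2(1-v)}{1+v}=R^* .
$$
So in one of the two environments the loss is at least $R^*-\Delta$. ∎

### D.6 Proof of Proposition 5.5

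The success probability that the agent would use if delegated is $\mathcal H_t$-measurable, because it does not see $a_t$. In Appendix B, define $X_t$, $G_j$ and $\psi_j$ using $\tilde\rho_t$. Keep $S_j$, $q_j^\circ$ and $w_j$ defined by $\rho_t$. Let $m_j$ be the block average of
$$
\rho_t^2-(2s_t\tilde\rho_t-s_t^2)
=(s_t-\rho_t)^2+2s_t(\rho_t-\tilde\rho_t)
=\rho_t^2-\tilde\rho_t^2+(s_t-\tilde\rho_t)^2 .
$$
The two expressions on the right show that this quantity is at least $(s_t-\rho_t)^2$ and at least $(\rho_t-\tilde\rho_t)^2$.

We still have $G_j\le S_j$ pointwise. The rule $Q_{\alpha,R}$ is monotone under pointwise comparison, with no condition at $1$, so $D_j\ge0$. Thus (7)–(11) hold as before.

The user's surplus in block $j$ from the tasks with $p_t=1$ is now at least $w_j-\sqrt{m_j}$. This costs a further $\langle\sqrt m\rangle\le4\eta$, so $W(\sigma)\ge\frac12W^*-19\eta$. ∎
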